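# Exactly solvable spectral ensembles of loopy sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum entropy ensembles of $N$-node graphs with prescribed degrees, in which a graph with adjacency matrix $A$ has weight $N^{\mathrm{Tr}f(A)}$. This is the scale at which short loops become extensive. For every bounded degree distribution and every real polynomial $f$ of degree at most four, we obtain the leading order of the free energy in closed form. Away from phase boundaries we also obtain the next order, the local limit and the spectrum: typical graphs consist locally of trees of cliques and complete bipartite components. For $k$-regular graphs we go to arbitrary order. For all but finitely many pairs $k,\ell\ge3$, the potential $f(\mu)=\alpha\mu^\ell$ with $\alpha>0$ has a single first-order transition, at an explicit point. It leads from the tree-like phase to a gas of copies of $K_{k+1}$ ($\ell$ odd) or $K_{k,k}$ ($\ell$ even). These three phases also give the free energy of every polynomial with nonnegative coefficients whose degree is at most a small constant times $k$.

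## 1. Introduction

Short loops are abundant in real networks and almost absent from the standard models of sparse random graphs. The usual remedy is to glue small loopy modules together along a tree [3, 4, 5]. Such models can be solved, but their architecture is put in by hand. Roberts and Coolen [2] and Coolen [1] proposed to maximise entropy instead. In [1] the degrees are fixed and the loop statistics are controlled through the adjacency spectrum. The aim was to compute the generating function of this ensemble, and from it the entropy and the spectrum. The replica theory developed there gave the correct tree-like limit. It did not reproduce the separation into tree-like and small dense components that was seen in simulations.

The 2-regular case has since been solved [6]. Aguirre López and Coolen [7, 8] treated weakly interacting loops non-rigorously, and predicted shattering into cliques at couplings of order $\log N$. The closest rigorous work is by van der Hoorn, Lippner and Mossel [9], who counted regular graphs with many triangles, or many cliques, and found their structure. Extremal results, which ignore entropy, are known for triangles and squares jointly [10] and for single spectral moments [11]. Upper tails of cycle counts are known when the degree diverges [12]. At fixed degree, large deviation theory at speed $N$ sees only trees [13].

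This paper solves the ensemble in the loopy regime for two families of potentials. The first comprises all quartic potentials, with arbitrary signs and arbitrary bounded degree distributions. It contains the potentials simulated in [1], and trees of loopy modules emerge in it as the maximum entropy states. The second comprises attractive potentials of arbitrarily high order on regular graphs, under the restrictions stated in Theorem 3. We do not use replicas. From [9] we take the idea that an edge closing a short loop carries no entropy of order $\log N$. The new part is a set of sharp inequalities between spectral moments and the number of such edges.

## 2. Definitions and results

### 2.1. The ensemble

Graphs are simple and have $N$ labelled nodes. The prescribed degrees $k_i$ lie in a fixed finite set of positive integers with maximum $\Delta$, and have even sum $2M$. The fraction $p_N(k)$ of nodes of degree $k$ tends to $p(k)>0$. We take the Lagrange function of [1] to be $\hat\varrho=f\log N$, so that

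$$\mathrm{Prob}(G)\propto N^{\mathrm{Tr}f(A)},\qquad \Phi_N[f]=\frac1N\log\sum_G N^{\mathrm{Tr}f(A)}. \tag{1}$$

We write $T$ and $Q$ for the numbers of triangles and squares (4-cycles), and $\partial v$ for the set of neighbours of $v$. *Local convergence* means that the empirical distribution of balls of each fixed radius converges in probability. It implies convergence of all spectral moments, and hence of the spectrum.

### 2.2. Motifs

The set $\mathcal M_k$ of *motifs* of degree $k$ consists of the following $k$-regular graphs.

- For each partition $k=r_1+\dots+r_j$, the tree of cliques in which every node lies in cliques $K_{r_1+1},\dots,K_{r_j+1}$, and every cycle lies within one clique. These cliques are its *blocks*. The partition $1+\dots+1$ gives the regular tree $\mathsf T$, and the one-part partition gives $\mathsf K=K_{k+1}$.
- For $k\ge2$, the graph $\mathsf B=K_{k,k}$, which is a single block.

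Let $n_H(m)$ be the number of blocks of type $H$ at a node of $m$. Let $\varrho_m$ be the spectral measure at a node, and $\langle f\rangle_m=\int f\,\mathrm d\varrho_m$. The numbers of triangles, squares and independent cycles per node are:

| motif | $t(m)$ | $q(m)$ | $\delta(m)$ |
|---|---|---|---|
| tree of cliques | $\sum_i \frac{r_i(r_i-1)}6$ | $\sum_i\frac{r_i(r_i-1)(r_i-2)}8$ | $\sum_i\frac{r_i(r_i-1)}{2(r_i+1)}$ |
| $\mathsf B$ | $0$ | $\frac{k(k-1)^2}8$ | $\frac{(k-1)^2}{2k}$ |

The free energy of a motif is $\phi_m[f]=k/2-\delta(m)+\langle f\rangle_m$.

A *mixture* $\pi$ is a probability distribution on motifs that gives mass $p(k)$ to $\mathcal M_k$. With $|H|$ the number of nodes of $H$ and $\nu_H=|H|^{-1}\sum_m\pi(m)n_H(m)$, put

$$\psi(\pi)=\sum_H\nu_H\Big[(|H|-1)(\log\nu_H-1)+\log\frac{|H|^{|H|}}{|\mathrm{Aut}\,H|}\Big]-\sum_{m,H}\pi(m)\log n_H(m)!\,. \tag{2}$$

The random block tree $X_\pi$ is grown as follows. The root draws a motif from $\pi$ and receives its blocks. Each new node in a block of type $H$ independently draws a motif with probability proportional to $\pi(m)n_H(m)$, and receives the remaining blocks of that motif.

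### 2.3. Results

**Theorem 1.** *Let $f$ be a real polynomial of degree at most four. Then*

$$\Phi_N[f]=\log N\sum_kp_N(k)\max_{m\in\mathcal M_k}\phi_m[f]+O(1). \tag{3}$$

*Suppose that each maximum is attained at a single motif $m_k$, and let $\pi(m_k)=p(k)$. Then the $O(1)$ term tends to $\psi(\pi)$, and the graph converges locally to $X_\pi$. Its spectrum converges to the expected spectral measure of $X_\pi$.*

**Corollary 2.** *For a uniformly random graph with the prescribed degrees, $(T/N,Q/N)$ obeys a large deviation principle with speed $N\log N$ and rate*

$$I(x,y)=\min\Big\{\sum_m\pi(m)\delta(m):\ \sum_m\pi(m)t(m)=x,\ \sum_m\pi(m)q(m)=y\Big\}.$$

*The minimum is over mixtures, and is infinite if no mixture meets the constraints.*

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. Let all degrees equal $k\ge3$. Let $f=\sum_{\ell\in\mathcal L}\alpha_\ell\mu^\ell$, where all $\alpha_\ell>0$ and $\mathcal L$ is a finite set of integers $\ell\ge3$. Assume either*

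*(i) the elements of $\mathcal L$ have the same parity, and each satisfies $\ell\le4$ or $\max(k,\ell)\ge k_0$; or*

*(ii) $k\ge k_0$, and every odd $\ell\in\mathcal L$ satisfies $\ell\le k/k_0$.*

*Then*

$$\Phi_N[f]=\log N\,\max\{\phi_{\mathsf T}[f],\phi_{\mathsf K}[f],\phi_{\mathsf B}[f]\}+O(1). \tag{4}$$

*If only one of the three motifs attains the maximum, the graph converges locally to it.*

*In case (i), let $m=\mathsf K$ for odd $\ell$ and $m=\mathsf B$ for even $\ell$. Then only $\mathsf T$ and $m$ are needed in (4). Moreover, for $\ell\in\mathcal L$ and $0<\gamma<1$, a uniformly random $k$-regular graph satisfies*

$$\mathrm{Prob}\big[N^{-1}\mathrm{Tr}A^\ell\ge(1-\gamma)\langle\mu^\ell\rangle_{\mathsf T}+\gamma\langle\mu^\ell\rangle_m\big]=N^{-\gamma\delta(m)N}\mathrm e^{O(N)}. \tag{5}$$

## 3. Calculation of the generating function

### 3.1. The entropy cost of short loops

Fix $L\ge4$ and order the edges of a graph $G$. An edge is *closing* if it is the last edge of some cycle of length at most $L$. Let $D_L(G)$ be the largest number of closing edges over all orderings. The following properties are immediate.

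- $D_L$ is nondecreasing in $L$, and superadditive over edge-disjoint subgraphs.
- $D_L$ is at most the cycle rank (edges minus nodes plus components). Equality holds if no component has more than $L$ nodes.
- At bounded degree, the number of cycles of length at most $L$ is $O(D_L)$.

The next lemma extends the triangle count of [9] to longer cycles and arbitrary orderings. It is a finite analogue of the bound of sofic dimension by cost [14].

**Lemma 4.** *There are at most $\mathrm e^{Cn}n^{M-D}$ graphs on $n$ labelled nodes with degrees at most $\Delta$, with $M$ edges and with $D_L\ge D$. Here $C=C(\Delta,L)$.*

*Proof.* Take an optimal ordering. Its $j\le M-D$ non-closing edges can be chosen in at most $n^{2j}/j!\le \mathrm e^nn^j$ ways.

Starting from these edges, repeat the following step. Take the lexicographically first unexamined pair of nodes at distance less than $L$ in the current graph. Record whether it is an edge of $G$, and add it if so. This records at most $n\Delta^L$ bits. It also recovers $G$: otherwise the earliest missing edge would have the rest of its cycle present, and would have been examined. ∎

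### 3.2. Graphs built from motifs

**Lemma 5.** *Give each node a motif $m_i\in\mathcal M_{k_i}$. Suppose that the proportions converge to a mixture $\pi$, and that only motifs with $\pi(m)>0$ are used. Then at least*

$$N^{M-\sum_i\delta(m_i)}\,\mathrm e^{N\psi(\pi)+o(N)} \tag{6}$$

*graphs have the following form, apart from components with $O(1)$ nodes in total. The graph is an edge-disjoint union of blocks, node $i$ lies in $n_H(m_i)$ blocks of type $H$, and every cycle of length at most $L$ lies within a block.*

*Proof.* Set aside a bounded number of nodes, so that the number of remaining nodes of each motif is divisible by $(2\Delta)!$. If enough nodes are set aside, their degrees can be realised by a simple graph, by the Erdős–Gallai theorem.

On the remaining nodes we use the configuration model of [4]. Node $i$ has $n_H(m_i)$ stubs of type $H$. A configuration splits the stubs of type $H$ into $N_H$ groups of size $|H|$, and puts a copy of $H$ on each group. The number of configurations, divided by the number of permutations of the stubs within nodes, is

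$$\prod_H\frac{(|H|N_H)!}{N_H!\,|\mathrm{Aut}\,H|^{N_H}}\Big/\prod_{i,H}n_H(m_i)!\,. \tag{7}$$

By Stirling's formula this equals (6).

Call a cycle of the node–block incidence multigraph short if its length is at most $2L$. The expected number of short cycles is $O(1)$, so half of all configurations have $O(1)$ of them. Swap a stub on a short cycle with a stub of the same type far from all short cycles. This destroys a short cycle and creates none. Hence a fraction at least $N^{-O(1)}$ of configurations have no short cycle.

These configurations give simple graphs of the required form. Their blocks can be recovered from their triangles and squares, so (7) has the correct divisor. ∎

### 3.3. Random orderings

To bound $D_L$ from below we order the nodes by independent uniform labels in $[0,1]$, as in [9]. We then order the edges by their later endpoint, breaking ties by the earlier one. Replacing an endpoint by an earlier node gives an earlier edge. This yields the following criterion.

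> **(C)** The edge $uv$ is closing if there are $y\in\partial u$ and $y'\in\partial v$, equal or adjacent, with $y<v$ and $y'<u$.

## 4. Quartic potentials

Terms of order at most two in $f$ contribute constants. We may therefore take $f=a\mu^3/6+b\mu^4/8$, for which

$$\mathrm{Tr}f(A)=aT+bQ+\frac b8\sum_i(2k_i^2-k_i).$$

We drop the last term, and the corresponding term of $\phi_m$. Put

$$g(m)=a\,t(m)+b\,q(m)-\delta(m),\qquad g_k=\max_{m\in\mathcal M_k}g(m)\ge0,\qquad W=\sum_ig_{k_i}.$$

Link two edges if they lie on a common triangle or square, and call the resulting connected classes *clusters*. A node is *perfect* if the clusters containing it are, up to isomorphism, the blocks at a node of a maximising motif of its degree.

**Proposition 6.** *Let $L\ge\max(4,\Delta+1)$. There is $c=c(a,b,\Delta)>0$ such that every graph with the prescribed degrees satisfies*

$$aT+bQ-\sum_{\text{clusters }C}D_L(C)\le W-c\,\#\{\text{imperfect nodes}\}. \tag{8}$$

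It suffices to treat the smallest allowed $L$. In this section $x_e$ is the probability that $e$ is closing within its own cluster, so $\sum_CD_L(C)\ge\sum_ex_e$. We shall bound $aT+bQ-\sum_ex_e$ by a sum of local inequalities. Their slacks take finitely many values. It is therefore enough to check also that a node is perfect when all inequalities near it are equalities.

### 4.1. Repulsive squares: proof for $b<0$

Let $\Lambda_v$ be the graph induced on $\partial v$. For a graph $\Lambda$ on $k$ nodes, let $e(\Lambda)$ be its number of edges and $\tau_i$ the number of triples spanning $i$ edges. With $Q_0$ the number of chordless squares, we have, as in [10],

$$T=\sum_v\frac{e(\Lambda_v)}3,\qquad Q=Q_0+\sum_v\Big(\frac{\tau_2(\Lambda_v)}2+\frac{3\tau_3(\Lambda_v)}4\Big),\qquad \tau_2+2\tau_3=\tau_0+(k-2)e(\Lambda)-\binom k3 .$$

Let $S$ be the random set of neighbours that precede $v$. Of the edges from $v$ to any one component of $\Lambda_v[S]$, all but the first are closing. Writing $\mathrm{comp}$ for the number of components, define

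$$F(\Lambda)=\frac a3e(\Lambda)+\frac{3b}8(\tau_2+2\tau_3)-\mathbb E\big[|S|-\mathrm{comp}\,\Lambda[S]\big].$$

Then

$$aT+bQ-\sum_ex_e\le\sum_vF(\Lambda_v)+b\Big(Q_0+\frac18\sum_v\tau_2(\Lambda_v)\Big). \tag{9}$$

We maximise $F$ by Zykov symmetrisation, as in [15]. For adjacent $u,y$ in $\Lambda$, obtain $\Lambda_{u\to y}$ by giving $u$ the closed neighbourhood of $y$. No independent set contains both $u$ and $y$. Averaging over $\Lambda_{u\to y}$ and $\Lambda_{y\to u}$ therefore preserves $e(\Lambda)$ and $\tau_0$.

The law of $S$ is exchangeable, so this averaging also preserves the contribution to $\mathbb E\,\mathrm{comp}$ from sets containing at most one of $u,y$. If $S$ contains both, then

$$\mathrm{comp}\,\Lambda_{u\to y}[S]=\mathrm{comp}\,\Lambda[S\setminus u]\ge\mathrm{comp}\,\Lambda[S].$$

Hence $F(\Lambda_{u\to y})+F(\Lambda_{y\to u})\ge2F(\Lambda)$.

Call two nodes twins if their closed neighbourhoods agree, and take a maximiser of $F$ with the most twin pairs. Suppose that $u,y$ are adjacent but not twins, and that $y$ has at least as many twins as $u$. Then $\Lambda_{u\to y}$ is a maximiser with more twin pairs, which is impossible. So this maximiser is a disjoint union of cliques. On such a union, $F$ equals $g$ of the corresponding motif. Thus $F\le g_k$, and (9) is at most $W$.

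Suppose that equality holds near $v$. Then the nearby graphs $\Lambda_u$ have $\tau_2=0$, so they are unions of cliques, and these are maximising. There is also no chordless square nearby. The clusters at $v$ are then its maximal cliques, and $v$ is perfect. ∎

### 4.2. Attractive squares: proof for $b\ge0$

Let $e=uv$ have $t$ common neighbours. Let $X$ and $Y$ be the other neighbours of $u$ and of $v$, excluding $u$ and $v$ themselves. Their sizes are $i=k_u-1-t$ and $j=k_v-1-t$. Let $r\le ij$ be the number of edges between $X$ and $Y$, which counts the chordless squares through $e$.

The other squares through $e$ number at most $\sum_y(k_y-2)$, summed over the common neighbours $y$. Summing over $e$ and regrouping within each triangle gives $4Q\le\sum_e[r+t(k_u+k_v-4)/2]$. It therefore suffices to prove

$$t\Big[\frac a3+\frac b8(k_u+k_v-4)\Big]+\frac b4r-x_e\le\frac{g_{k_u}}{k_u}+\frac{g_{k_v}}{k_v}. \tag{10}$$

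By (C), $e$ is closing if a common neighbour precedes both $u$ and $v$. Failing that, it is closing if the earliest nodes of $X$ and $Y$ are adjacent and precede $v$ and $u$ respectively. Writing $1-\alpha$ and $1-\beta$ for the labels of $v$ and $u$, we get

$$x_e\ge\frac t{t+2}+r\,p_{ij},\qquad p_{ij}=\int_0^1\!\!\int_0^1\max(\alpha,\beta)^t\,\frac{1-\alpha^i}i\,\frac{1-\beta^j}j\,\mathrm d\alpha\,\mathrm d\beta . \tag{11}$$

This is strict if $0<r<ij$. Indeed, a non-adjacent pair in $X\times Y$ may come first, followed by the rest of $X\cup Y$ and then by $u,v$.

**Separating the two degrees.** Put $\Gamma_{ij}=ij(b/4-p_{ij})$, with $\Gamma_{ij}=0$ if $ij=0$. A superscript $+$ denotes the positive part. Suppose that $0<i<j$ and $\Gamma_{ij}\ge0$. By convexity in the exponent,

$$0<\frac{\alpha^i-\alpha^j}{j-i}<\frac{1-\alpha^j}j<\frac{1-\alpha^i}i\qquad(0<\alpha<1).$$

It follows that

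$$\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=\frac b4(j-i)^2-\iint\max(\alpha,\beta)^t(\alpha^i-\alpha^j)(\beta^i-\beta^j)>(j-i)^2\Big(\frac b4-p_{ij}\Big)\ge0 .$$

In all cases, therefore,

$$r(b/4-p_{ij})\le\Gamma_{ij}^+\le\tfrac12(\Gamma_{ii}^++\Gamma_{jj}^+). \tag{12}$$

**One endpoint.** Let $k=t+i+1\ge2$; endpoints of degree one contribute zero. Evaluating the integral in (11) gives

$$\frac t{t+2}+i^2p_{ii}-\frac t{k+1}-\frac{i^2}{k^2}=\frac i{k+1}\Big[1-\frac{i(k+1)}{k^2}-\frac2{(i+1)(k+i+1)}\Big].$$

At fixed $k$, the bracket is concave in $i$, positive at $i=0$ and zero at $i=k-1$. We use this identity when $\Gamma_{ii}>0$, and use $t/(t+2)\ge t/(k+1)$ otherwise. The result is

$$t\Big[\frac a3+\frac b4(k-2)\Big]-\frac t{t+2}+\Gamma_{ii}^+\le\frac2k\Big[\frac t{k-1}\,g(\mathsf K)+\frac{i^2}{(k-1)^2}\,g(\mathsf B)^+\Big]\le\frac{2g_k}k. \tag{13}$$

The first inequality is strict unless $it=0$. Averaging (13) over the two endpoints, and using (11) and (12), proves (10).

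**Equality.** Equality in (10) leaves three possibilities.

1. $t>0$, the nodes $u,v$ have the same closed neighbourhood, and $\mathsf K$ is maximising.
2. $t=0$, $r=ij>0$, $k_u=k_v$, and $\mathsf B$ is maximising.
3. $t=r=0$ and $g_{k_u}=g_{k_v}=0$.

Suppose that equality holds on all edges at $v$ and at its neighbours. An edge of the first kind at $v$ forces its component to be $K_{k+1}$. An edge of the second kind forces it to be $K_{k,k}$. Otherwise all clusters at $v$ are single edges and $\mathsf T$ is maximising. In each case $v$ is perfect. ∎

### 4.3. Free energy and spectrum

*Proof of Theorem 1.* By (8), a graph with $D_L=D$ has weight at most $N^{W+D}$. Lemma 4 then bounds the total weight by $N^{M+W}\mathrm e^{O(N)}$. Lemma 5, applied to maximising motifs, bounds it below by $N^{M+W}\mathrm e^{N\psi(\pi)+o(N)}$. This proves (3).

Now let the maximisers be unique, and fix $\varepsilon>0$. By (8) and Lemma 4, graphs with more than $\varepsilon N$ imperfect nodes have negligible weight. Split any other graph into the union $G_1$ of the clusters that contain an imperfect node, and the remainder $G_0$. A cluster containing a perfect node is a block, so $G_1$ spans $O(\varepsilon N)$ nodes.

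Let $M_0,M_1$ be the numbers of edges of $G_0,G_1$. Let $D_1=D_L(G_1)$, and let $D_0$ be the total cycle rank of the blocks of $G_0$. Fix these four numbers, at a polynomial cost. Below, $\varepsilon'$ denotes quantities that vanish as $N\to\infty$ and then $\varepsilon\to0$.

By Lemma 4, there are at most $N^{M_1-D_1}\mathrm e^{\varepsilon'N}$ ways to choose $G_1$, together with the numbers of $G_0$-blocks of each type at its nodes. The graph $G_0$ then comes from a configuration whose stub numbers differ from those of Lemma 5 at $O(\varepsilon N)$ nodes. By (7), it can be chosen in at most $N^{M_0-D_0}\mathrm e^{N(\psi(\pi)+\varepsilon')}$ ways. Each resulting graph has weight at most $N^{W+D_0+D_1}$. The total is at most $N^{M+W}\mathrm e^{N(\psi(\pi)+\varepsilon')}$, which identifies the constant term.

Finally, fix a rooted ball. Breadth-first exploration shows that its expected frequency in a uniform configuration for $G_0$ is within $\varepsilon'$ of its probability in $X_\pi$. A swap of two stubs changes $O(1)$ balls. By Azuma's inequality, a deviation of size $\eta$ thus has probability at most $2\mathrm e^{-c'\eta^2N}$, with $c'$ independent of $\varepsilon$. Adding $G_1$ changes $O(\varepsilon N)$ balls.

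Repeating the count above, graphs whose frequency deviates by $2\eta$ have probability at most $\mathrm e^{N(\varepsilon'-c'\eta^2)}$ in (1). For small $\varepsilon$ this tends to zero. ∎

*Proof of Corollary 2.* Lemmas 4 and 5 show that there are $N^M\mathrm e^{O(N)}$ graphs in all. Lemma 5 then gives the lower bound. By (3), the limiting cumulant generating function at speed $N\log N$ is $\sum_kp(k)g_k$, for all real $a,b$. Its Legendre transform is $I$, by linear programming duality. The Gärtner–Ellis upper bound, which needs no differentiability, completes the proof. ∎

## 5. Attractive potentials of arbitrary order

From now on graphs are $k$-regular. Theorem 3 rests on a deterministic statement: every graph is dominated by a phase-separated mixture of no greater entropy cost.

**Proposition 7.** *Under (i) or (ii), there is an $L$ with the following property. Every $k$-regular graph admits a probability vector $(\gamma_{\mathsf T},\gamma_{\mathsf K},\gamma_{\mathsf B})$ such that*

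$$\frac1N\mathrm{Tr}A^\ell\le\sum_m\gamma_m\langle\mu^\ell\rangle_m\quad(\ell\in\mathcal L),\qquad \frac{D_L}N\ge\sum_m\gamma_m\delta(m). \tag{14}$$

*In case (i) one can take $\gamma_{\mathsf B}=0$ for odd $\mathcal L$, and $\gamma_{\mathsf K}=0$ for even $\mathcal L$.*

For large $k$ we separate nodes on many squares from the others. The former are handled by local inequalities with a surplus. That surplus pays for the closed walks that reach them from the latter. For small $k$ and large $\ell$ we use the decay of return probabilities.

### 5.1. Closed walks that leave a forest

Put $P=A/k$ and $\omega_\ell(v)=kP^\ell_{vv}$. For the motifs,

$$\omega_\ell(\mathsf K)=\frac k{k+1}\big(1+(-1)^\ell k^{1-\ell}\big),\qquad \omega_\ell(\mathsf B)=\mathbf 1_{\ell\text{ even}},\qquad 0\le\omega_\ell(\mathsf T)<\frac2k\qquad(\ell\ge3).$$

Let $\rho=2\sqrt{k-1}/k<1$ be the norm of $P$ on the regular tree [16].

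**Lemma 8.** *Let $F$ be a subgraph with node set $U$ and no cycle of length at most $2\ell$. Then*

$$\sum_{v\in U}\big[\omega_\ell(v)-\omega_\ell(\mathsf T)\big]\le\sum_{y\in U}\ \sum_{u\in\partial y:\,yu\notin F}\Big[3P^{\ell-1}_{uy}+\sum_{i\ge1}\min\{P^{\ell-1}_{uy},\rho^i/k\}\Big]. \tag{15}$$

*Proof.* Closed walks from $v$ that stay in $F$ contribute at most $\omega_\ell(\mathsf T)$. Any other closed walk makes $i$ steps in $F$, and then leaves along some edge $yu\notin F$. Let $P_F$ be the adjacency matrix of $F$ divided by $k$. Summed over the starting point, these walks contribute $(P^{\ell-1-i}P_F^i)_{uy}$.

This is at most $P^{\ell-1}_{uy}$, and also at most $\max_v(P_F^i)_{vy}$. For $i\ge3$, comparison with the regular tree bounds the latter by $\rho^{i-2}/k$, since the columns of $P$ have norm $k^{-1/2}$. ∎

### 5.2. Dense nodes

In Sections 5.2 and 5.3 we assume $k\ge k_1$, where $k_1$ is a sufficiently large absolute constant. We take $L=2\max\mathcal L$. Now $x_e$ is the probability that $e$ is closing in the whole graph, and $\xi(v)=k^{-1}\sum_{e\ni v}x_e$. Put $x_m=2\delta(m)/k$, so that

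$$x_{\mathsf B}=(k-1)^2/k^2,\qquad x_{\mathsf K}=(k-1)/(k+1),\qquad 0<x_{\mathsf K}-x_{\mathsf B}<k^{-2}.$$

Let $d_{\mathsf B}=k$, $d_{\mathsf K}=k+1$, $R_{\mathsf B}=A/k$ and $R_{\mathsf K}=(A+I)/(k+1)$. For $m\in\{\mathsf B,\mathsf K\}$ define

$$\theta_m(uv)=d_m(R_m^3)_{uv},\qquad\eta_m(v)=d_m(R_m^4)_{vv},\qquad\zeta_m=\sqrt{\eta_m}\,(1-\eta_m).$$

Then $\eta_m(v)$ is the average of $\theta_m(uv)$ over the $d_m$ nodes $u$ with $(R_m)_{uv}>0$. By Cauchy–Schwarz,

$$\theta_m(uv)\le\sqrt{\eta_m(v)}. \tag{16}$$

In particular $\eta_m\le1$.

For an edge $e=uv$, let $t_e$ count its triangles, and put $s_e=k-1-t_e$. Let $z_e$ count the *bad pairs*: pairs in $\partial u\times\partial v$ that are neither equal nor adjacent. Counting walks gives

$$1-\theta_{\mathsf B}(e)=\frac{z_e+t_e}{k^2},\qquad 1-\theta_{\mathsf K}(e)=\frac{z_e+2s_e}{(k+1)^2}. \tag{17}$$

Hence $\eta_m(v)=1$ exactly when the component of $v$ is $m$. With a bar denoting the average over the edges at $v$, expanding $(A+I)^4$ gives

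$$(k+1)^3(1-\eta_{\mathsf K})=k^3\big(\omega_4(\mathsf K)-\eta_{\mathsf B}\big)+4k\bar s. \tag{18}$$

In particular $\eta_{\mathsf K}=\eta_{\mathsf B}+O(1/k)$.

Fix $h=1/100$. Call $v$ *dense* if $\eta_{\mathsf B}(v)\ge h^2$, and *sparse* otherwise. Let $\sigma(v)$ be the fraction of neighbours of $v$ that are sparse.

**Lemma 9.** *At every dense node, for both $m=\mathsf B$ and $m=\mathsf K$,*

$$\xi\ge x_m\big(\eta_m+\tfrac25\zeta_m\big),\qquad \sqrt{\eta_{\mathsf B}}\,\sigma\le2\zeta_m. \tag{19}$$

*Proof.* We first show that, for any fixed $\varepsilon>0$ and all large $k$,

$$\theta_m(e)\ge\varepsilon\quad\Longrightarrow\quad x_e\ge x_m\big[1-\varepsilon(1-\theta_m(e))\big]. \tag{20}$$

Let $y,y'$ be the earliest nodes of $\partial u$ and $\partial v$. The event that $y=v$ or $y'=u$ has probability $\frac2k\big(1-\frac1{2k-t_e}\big)$. This is at most $1-x_{\mathsf B}$, and also at most $1-x_{\mathsf K}+2s_e/k^3$. Outside this event, (C) shows that $e$ is closing unless $(y,y')$ is a bad pair.

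Fix a bad pair and an integer $J$. The edge $e$ lies on $(k-1)^2-t_e-z_e\ge\varepsilon k^2/2$ squares, and each node other than $u,v$ lies on at most $2k$ of them. For large $k$ we can therefore choose $J$ of these squares that meet only in $u,v$ and avoid the bad pair. Let $V$ be their node set.

The probability that none of these squares satisfies (C) is $\varepsilon_J=\int_0^1\!\int_0^1(1-\alpha\beta)^J\mathrm d\alpha\,\mathrm d\beta$, which tends to zero with $J$. Independently, the probability that the two nodes of the bad pair are the earliest in $\partial u\setminus V$ and $\partial v\setminus V$ is at most $2/(k-2J-2)^2\le3/k^2$. So the bad pairs add at most $3\varepsilon_Jz_e/k^2$ to $1-x_e$. With (17), this proves (20).

Now let $v$ be dense, so that $\eta=\eta_m(v)\ge h^2/4$. Let $\lambda$ be the fraction of the $d_m$ terms $\theta_m(uv)$ that are below $\varepsilon$. By (16), $\eta\le\lambda\varepsilon+(1-\lambda)\sqrt\eta$, so $\lambda\le(1-\sqrt\eta)/(1-2\varepsilon/h)$. Then (20) gives

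$$\xi/x_m\ge1-(1+k^{-1})\big[\lambda+\varepsilon(1-\eta)\big]\ge\sqrt\eta-O(\varepsilon/h+1/k)(1-\eta).$$

We have $\sqrt\eta\ge\eta+\zeta_m/2$ and $1-\eta\le2\zeta_m/h$. The first claim follows by choosing $\varepsilon$ small.

A sparse neighbour $u$ has $\theta_m(uv)\le\sqrt{\eta_m(u)}\le2h$. Hence $1-\eta\ge\frac k{k+1}(1-2h)\sigma$, which gives the second claim. ∎

### 5.3. Proof of Proposition 7 for large degrees

Let $\ell_*$ be the largest odd element of $\mathcal L$, or $0$ if there is none. If $\mathcal L$ contains both parities, we assume $\ell_*\le k/k_1$.

At each node we construct a probability vector $\gamma_m(v)$, with $\gamma_{\mathsf T}$ taking the remaining mass, such that

$$\gamma_{\mathsf K}(v)x_{\mathsf K}+\gamma_{\mathsf B}(v)x_{\mathsf B}\le\xi(v). \tag{21}$$

Define the surplus $E_\ell(v)=\sum_m\gamma_m(v)\omega_\ell(m)-\omega_\ell(v)$. Since $D_L\ge\frac k2\sum_v\xi(v)$, the node averages of the $\gamma_m(v)$ satisfy (14) as soon as $\sum_vE_\ell(v)\ge0$ for all $\ell\in\mathcal L$.

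At dense nodes we use one of two rules:

- Rule $\mathsf K$: $\ \gamma_{\mathsf K}=\max\{\bar t/(k-1),\ \eta_{\mathsf K}+\frac25\zeta_{\mathsf K}\}$ and $\gamma_{\mathsf B}=0$.
- Rule $\mathsf B$: $\ \gamma_{\mathsf K}=4\ell_*(1-\eta_{\mathsf B})$ and $\gamma_{\mathsf B}=\eta_{\mathsf B}+\frac15\zeta_{\mathsf B}-\gamma_{\mathsf K}$.

We use rule $\mathsf K$ if $\mathcal L$ is odd, and rule $\mathsf B$ if it is even. In the mixed case we use rule $\mathsf K$ exactly when

$$\bar s\le h^2k^2(1-\eta_{\mathsf K}). \tag{22}$$

We claim that wherever rule $m$ is used, (21) holds and, for exponents in $\mathcal L$,

$$E_3\ge0,\qquad E_\ell\ge\zeta_m/10\quad(\ell\ge4). \tag{23}$$

We repeatedly use $\omega_3(v)=\bar t/k$, and $\omega_\ell(v)\le\eta_{\mathsf B}(v)$ for even $\ell$.

**Rule $\mathsf K$.** Inequality (21) follows from (19) and from $x_e\ge t_e/(t_e+2)\ge t_e/(k+1)$. Clearly $E_3\ge0$. If the component is $K_{k+1}$, all surpluses vanish, as does $\zeta_{\mathsf K}$.

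Otherwise put $c_u=((A+I)^2)_{uv}$. These are integers between $0$ and $k+1$, and

$$(k+1)^3(1-\eta_{\mathsf K})=\sum_uc_u(k+1-c_u)\ge k.$$

So $\zeta_{\mathsf K}$ is at least a constant times $k^{-2}$.

For odd $\ell\ge5$ we have $x^\ell\le\big(\frac{kx+1}{k+1}\big)^4$ on $[-1,1]$. Hence $\omega_\ell(v)\le\frac k{k+1}\eta_{\mathsf K}$, and

$$E_\ell\ge\frac{2k}{5(k+1)}\zeta_{\mathsf K}-k^{-4}\ge\zeta_{\mathsf K}/10.$$

Even $\ell$ occur only in the mixed case. There (18) and (22) give $\omega_4(\mathsf K)-\eta_{\mathsf B}\ge(1-4h^2)(1-\eta_{\mathsf K})$. Therefore

$$E_\ell\ge\omega_\ell(\mathsf K)-(1-\gamma_{\mathsf K})-\eta_{\mathsf B}\ge\tfrac25\zeta_{\mathsf K}-4h^2(1-\eta_{\mathsf K})-k^{-3}\ge\zeta_{\mathsf K}/10 .$$

**Rule $\mathsf B$.** If $\mathcal L$ is even, then $\gamma_{\mathsf K}=0$ and the claims follow directly from (19). In the mixed case (22) fails. Then $1-\eta_{\mathsf K}$ and $1-\eta_{\mathsf B}$ are $O(1/k)$, so $\gamma_{\mathsf K}=O(1/k_1)$ and $\gamma_{\mathsf B}\ge0$. We need the inequalities

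$$\bar z\ge\overline{st}\ge\frac{k-1}6\min(\bar s,\bar t). \tag{24}$$

For the first, take a common neighbour of $u$ and $v$. It is adjacent to at most $k-2$ of the other $k-2+s_e$ nodes of $(\partial u\cup\partial v)\setminus\{u,v\}$. It thus accounts for at least $s_e$ bad pairs, and $z_e\ge s_et_e$.

For the second, view $t$ and $s$ as the degrees in $\Lambda_v$ and in its complement. Let $U$ be the set where $t\ge s$, and let $\Sigma=\sum\min(s,t)$. Then $\sum st\ge\frac{k-1}2\Sigma$. Every pair in $U\times U^c$ is counted in $\Sigma$, so $\Sigma\ge|U||U^c|$. If $|U|\le k/2$, then $\sum t\le|U|^2+2\sum_{U^c}t\le3\Sigma$. Otherwise $\sum s\le3\Sigma$ in the same way. This proves (24).

By (17) and the failure of (22), $\bar z\le2k^2(1-\eta_{\mathsf K})<2\bar s/h^2$. For large $k$ the minimum in (24) must therefore be $\bar t$. Since $1-\eta_{\mathsf B}\ge\bar z/k^2$, we obtain $\omega_3(v)\le7(1-\eta_{\mathsf B})$.

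For odd $\ell$ we have $x^\ell\le x^3+\frac{\ell-3}2x^2(1-x^2)$ on $[-1,1]$. It follows that $\omega_\ell(v)\le3\ell(1-\eta_{\mathsf B})$, and hence $E_\ell\ge\zeta_{\mathsf B}$. For even $\ell$,

$$E_\ell\ge\zeta_{\mathsf B}/5-\gamma_{\mathsf K}/k\ge\zeta_{\mathsf B}/10 .$$

Finally, the left side of (21) is at most $x_{\mathsf B}(\eta_{\mathsf B}+\zeta_{\mathsf B}/5)+\gamma_{\mathsf K}/k^2$, which is at most $\xi$ by (19). This proves the claim.

**Sparse nodes.** Here we put mass $\xi(v)$ on $\mathsf B$ if $\mathcal L$ is even, and on $\mathsf K$ otherwise. Then (21) holds, and

$$E_\ell(v)\ge\tfrac12\xi(v)-\big[\omega_\ell(v)-\omega_\ell(\mathsf T)\big].$$

For $\ell=3$, an edge on a triangle has $x_e\ge1/3$. At most $3k\xi$ edges at $v$ lie on triangles, so $\omega_3\le9\xi^2$. Also $\omega_3\le h$ by (16). Hence $\omega_3\le3\sqrt h\,\xi$, and $E_3\ge0$.

For $\ell=4$, an edge on a square has $x_e\ge1/4$. By (16), each edge at $v$ lies on at most $hk^2$ squares. Hence $\omega_4(v)-\omega_4(\mathsf T)\le4h\xi$, and $E_4\ge0$.

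For $\ell\ge5$, apply Lemma 8 with $U$ the set of sparse nodes and $F$ the non-closing edges between them. For sparse $y$, Cauchy–Schwarz gives

$$P^{\ell-1}_{uy}\le\sqrt{P^4_{uu}P^4_{yy}}\le h\sqrt{\eta_{\mathsf B}(u)}/k.$$

For large $k$ we have $\rho/(1-\rho)\le h^2$. Each bracket in (15) is then at most $\frac{4h}k\max\{h,\sqrt{\eta_{\mathsf B}(u)}\}$. An edge $yu\notin F$ either is closing or leads to a dense node. Averaging over orderings,

$$\sum_{v\text{ sparse}}\big[\omega_\ell(v)-\omega_\ell(\mathsf T)\big]\le4h^2\sum_{v\text{ sparse}}\xi(v)+4h\sum_{u\text{ dense}}\sqrt{\eta_{\mathsf B}(u)}\,\sigma(u).$$

By (19) and (23), each dense node has surplus at least $\sqrt{\eta_{\mathsf B}}\,\sigma/20$. Since $4h^2<1/2$ and $4h<1/20$, the total surplus is nonnegative. ∎

### 5.4. Proof of Proposition 7 for small degrees

Fix $3\le k<k_1$. Let $m=\mathsf K$ for odd $\ell$ and $m=\mathsf B$ for even $\ell$. It suffices to prove

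$$\sum_v\big[\omega_\ell(v)-\omega_\ell(\mathsf T)\big]\le\frac{D_L}{\delta(m)}\big[\omega_\ell(m)-\omega_\ell(\mathsf T)\big]. \tag{25}$$

Indeed, we may then take $\gamma_m=\min\{1,D_L/(N\delta(m))\}$. For $\mathsf B$ the truncation is harmless because $\omega_\ell(v)\le1$. For $\mathsf K$ it never occurs, because $D_L\le M-N+N/(k+1)=N\delta(\mathsf K)$.

For $\ell=3$ and $\ell=4$, (25) follows from Proposition 6 at $(a,b)=(3/(k+1),0)$ and $(0,4/k^2)$ respectively, where $W=0$. For large $\ell$ we treat each component separately.

**Large components.** Let $J$ be a large integer, and take a component with more than $k^{2J}$ nodes. Let $\varphi$ be a column of $P^n$, with $n=\ell-1$. Then

$$\sum_{\{u,y\}}P^2_{uy}(\varphi_u-\varphi_y)^2=\langle\varphi,(I-P^2)\varphi\rangle\le\max_{|x|\le1}x^{2n}(1-x^2)\le1/n .$$

So the values of $\varphi$ at nodes at distance two differ by at most $k/\sqrt n$. Every node starts a geodesic of length $2J$, and the entries of $\varphi$ sum to one. Hence every entry is at most $1/J+Jk/\sqrt n$.

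Apply Lemma 8 with $F$ the set of all non-closing edges. There are at most $2D_L$ brackets in (15). Since $\rho<1$, they become uniformly small when first $J$ and then $\ell$ is taken large. The factor multiplying $D_L$ in (25) is bounded away from zero, so (25) follows.

**Small components.** Only finitely many graphs remain. Take $L\ge k^{2J}$, so that a component with $n$ nodes has $D_L=(k/2-1)n+1$. Divide (25) by $k$, and let $\ell\to\infty$ at fixed parity.

The left side tends to $1$ for a non-bipartite component, and to $1+(-1)^\ell$ for a bipartite one. The right side tends to $2D_L/(k(k-1))$ for odd $\ell$, and to $2D_L/(k-1)^2$ for even $\ell$.

Now $D_L\ge k(k-1)/2$, with equality only for $K_{k+1}$. For bipartite components $D_L\ge(k-1)^2$, with equality only for $K_{k,k}$. The limiting inequality is thus strict unless the component is $m$ itself, and in that case (25) is an identity.

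So (25) holds for all $\ell\ge\ell_0(k)$. Taking $k_0=\max\{k_1,\ell_0(3),\dots,\ell_0(k_1-1)\}$ completes the proof of Proposition 7. ∎

### 5.5. Free energy and phases

*Proof of Theorem 3.* By (14),

$$\mathrm{Tr}f(A)+M-D_L\le N\sum_m\gamma_m\phi_m[f].$$

With Lemma 4 this gives the upper bound in (4), and in case (i) it involves only $\mathsf T$ and $m$. Lemma 5, with $L\ge\deg f$, gives the lower bound.

On the event in (5), (14) forces $D_L\ge\gamma\delta(m)N$, so Lemma 4 gives the upper bound. For the lower bound, apply Lemma 5 with $\gamma N+O(1)$ nodes of motif $m$ and the others of motif $\mathsf T$.

Suppose that the maximiser $m$ in (4) is unique. By Lemma 4, with probability tending to one, $\mathrm{Tr}f(A)+M-D_L\ge N\phi_m[f]-o(N)$. Then $\gamma_m\to1$, and the inequalities (14) are asymptotic equalities. This holds for every sufficiently large fixed $L$.

- If $m=\mathsf T$, then $D_L=o(N)$. There are $o(N)$ cycles of each length.
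- If $m=\mathsf K$, the cycle rank is at least $N\delta(\mathsf K)-o(N)$. There are then $N/(k+1)-o(N)$ components, so almost all nodes lie in copies of $K_{k+1}$.
- If $m=\mathsf B$, some $\ell\in\mathcal L$ is even, since otherwise $\phi_{\mathsf B}<\phi_{\mathsf T}$. The average of $\omega_\ell(v)\le\eta_{\mathsf B}(v)$ tends to one. Since $\eta_{\mathsf B}\le1-k^{-3}$ outside copies of $K_{k,k}$, almost all nodes lie in such copies. ∎

## 6. Interpretation and tests of the solution

### 6.1. Locally tree-like graphs

For $f=0$ the only block is an edge. With $\bar k=2M/N$, Theorem 1 gives

$$\Phi_N[0]=\tfrac12\bar k\,[\log(N\bar k)-1]-\sum_kp(k)\log k!+o(1).$$

This is the classical entropy recovered in [1].

Lemma 4 also shows that any Lagrange function of size $o(\log N)$ leaves only $o(N)$ cycles of each length, in agreement with [7, 8, 13]. For regular graphs the limiting spectrum is then McKay's law $\varrho_{\mathsf T}$ [17]. Phase separation therefore cannot appear when $N\to\infty$ at fixed $\hat\varrho$, which is the limit taken in [1].

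### 6.2. Shattering and phase separation

For $\hat\varrho=\alpha\mu^\ell\log N$, with $(k,\ell)$ covered by Theorem 3, the transition occurs at

$$\alpha_c=\frac{k-1}{2(k^{\ell-1}-1)}\quad(\ell\text{ odd}),\qquad \alpha_c=\frac{(k-1)^2}{2k\,(k^{\ell-1}-\langle\mu^\ell\rangle_{\mathsf T})}\quad(\ell\text{ even}).$$

For $\ell=3$ this is the value $1/(2k+2)$ predicted in [8] and implied by [9]. For $\ell=4$ it is $1/(2k^2)$. On either side of $\alpha_c$ there is a single phase. Mixed spectra arise when an intermediate loop density is imposed.

**Corollary 10.** *Let $k\ge3$ and $0<\gamma<1$. The spectrum of a uniformly random $k$-regular graph, conditioned on $Q\ge\gamma q(\mathsf B)N$, converges in probability to $(1-\gamma)\varrho_{\mathsf T}+\gamma\varrho_{\mathsf B}$.*

*Proof.* By (5) and Lemma 4, typically $D_L\le\gamma\delta(\mathsf B)N+o(N)$ for each fixed $L$. Apply (8) at $(a,b)=(0,4/k^2)$, where the only maximisers are $\mathsf T$ and $\mathsf B$. It shows that $o(N)$ nodes are imperfect.

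The condition on $Q$ then puts at least $\gamma N-o(N)$ nodes in copies of $K_{k,k}$. These use up all but $o(N)$ of $D_L$. So the fraction of such nodes tends to $\gamma$, and the rest of the graph has $o(N)$ cycles of each length. ∎

For $k=3$, $\varrho_{\mathsf B}$ has masses $\frac16,\frac23,\frac16$ at $-3,0,3$. This is the spectrum reported from simulations in [1], up to a misprinted sign. The corresponding statement for triangles follows from [9].

### 6.3. Loopy phases and message passing

For cubic graphs, Theorem 1 says that the phase is decided by the largest of

$$g(\mathsf T)=0,\qquad g(2+1)=\frac{a-1}3,\qquad g(\mathsf K)=a+\frac34(b-1),\qquad g(\mathsf B)=\frac32b-\frac23 .$$

In the region $a>1$, $8a+9b<5$, the graph has extensively many triangles but does not shatter. Its local limit is the infinite tree of cliques with one triangle and one free edge at each node.

In such phases the appropriate messages pass between blocks. Let $\mathcal G$ be the diagonal entry of $(z-A)^{-1}$ at the root of a tree of cliques, with $\mathrm{Im}\,z>0$. Schur's complement formula gives

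$$\mathcal G=\Big(z-\sum_{H}\frac{S_H}{1-S_H}\Big)^{-1},\qquad S_H=\sum_{j}\frac{\mathcal G_j}{1+\mathcal G_j}.$$

Here $H$ runs over the cliques at the root, $j$ runs over the other nodes of $H$, and $\mathcal G_j$ refers to the branch below $j$. Recursions of this type are known for graphs built from modules [5]. By Theorem 1 they give, together with the finite bipartite components, the exact spectrum of the quartic ensemble away from its phase boundaries.

## 7. Limits of the solution and next stage

Theorem 3 leaves open the finitely many monomial cases $3\le k<k_0$, $5\le\ell<k_0$. The constant $k_0$ produced by the proof is very large. We expect (4) and (5) to hold in these cases too, but have not proved it.

Some restriction on potentials of mixed parity is necessary. In $K_{k,k}$, replace two disjoint edges $u_1v_1,u_2v_2$ by the edges $u_1u_2,v_1v_2$ within the two sides. The new graph is connected and not bipartite. Its average $\omega_4$ is $1-O(k^{-2})$, and its average $\omega_\ell$ tends to $1/2$ as $\ell\to\infty$.

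For large $k$ and then large odd $\ell$, the spectral average of $\mu^4/k^3+\mu^\ell/k^\ell$ on this graph is $1+1/(2k)-O(k^{-2})$. On $\mathsf T$, $\mathsf K$ and $\mathsf B$ it is at most $1+O(k^{-2})$. A large multiple of this potential therefore violates (4). It would be interesting to classify the additional phases.

Degree four is also a natural limit for Theorem 1. Quintic potentials can reward pentagons while heavily penalising triangles and squares. A $k$-regular graph of girth at least five has at most $k(k-1)^2/10$ pentagons per node, with equality exactly for unions of Moore graphs of diameter two. An explicit solution for all quintic potentials would thus have to decide whether a Moore graph of degree 57 exists.

## References

[1] A. C. C. Coolen, Replica methods for loopy sparse random graphs, *J. Phys.: Conf. Ser.* **699** (2016) 012022; arXiv:1601.08124.

[2] E. S. Roberts and A. C. C. Coolen, Random graph ensembles with many short loops, arXiv:1404.2769.

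[3] M. E. J. Newman, Random graphs with clustering, *Phys. Rev. Lett.* **103** (2009) 058701.

[4] B. Karrer and M. E. J. Newman, Random graphs containing arbitrary distributions of subgraphs, *Phys. Rev. E* **82** (2010) 066118.

[5] F. L. Metz, I. Neri and D. Bollé, Spectra of sparse regular graphs with loops, *Phys. Rev. E* **84** (2011) 055101.

[6] F. Aguirre López, P. Barucca, M. Fekom and A. C. C. Coolen, Exactly solvable random graph ensemble with extensively many short cycles, *J. Phys. A* **51** (2018) 085101.

[7] F. Aguirre López and A. C. C. Coolen, Imaginary replica analysis of loopy regular random graphs, arXiv:1907.06703.

[8] F. Aguirre López and A. C. C. Coolen, Transitions in loopy random graphs with fixed degrees and arbitrary degree distributions, arXiv:2008.11002.

[9] P. van der Hoorn, G. Lippner and E. Mossel, The extreme upper tail for triangles in random regular graphs, arXiv:1904.02212.

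[10] V. Harangi, On the density of triangles and squares in regular finite and unimodular random graphs, arXiv:1111.6007.

[11] G. Lippner and A. Ortiz San Miguel, Maximizing subgraph counts in regular graphs, arXiv:2601.20988.

[12] A. Basak and S. Karmakar, Upper tail large deviations of regular subgraph counts in sparse random regular graphs, arXiv:2610.31590.

[13] C. Bordenave and P. Caputo, Large deviations of empirical neighborhood distribution in sparse random graphs, *Probab. Theory Relat. Fields* **163** (2015) 149–222.

[14] K. Dykema, D. Kerr and M. Pichot, Sofic dimension for discrete measured groupoids, *Trans. Amer. Math. Soc.* **366** (2014) 707–748.

[15] B. Bollobás, On complete subgraphs of different orders, *Math. Proc. Camb. Phil. Soc.* **79** (1976) 19–24.

[16] H. Kesten, Symmetric random walks on groups, *Trans. Amer. Math. Soc.* **92** (1959) 336–354.

[17] B. D. McKay, The expected eigenvalue distribution of a large regular graph, *Linear Algebra Appl.* **40** (1981) 203–216.
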